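# The approximability of three-dimensional axial assignment problems with decomposable costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given three $n$-element sequences of positive rationals, we seek permutations $\phi,\psi$ minimizing $\sum_i a_ib_{\phi(i)}c_{\psi(i)}$. Burkard, Rudolf and Woeginger proved, using exponentially large numbers, that approximation within $n^k$ is NP-hard. We show that the problem is strongly NP-hard, but has a polynomial time approximation scheme on polynomially bounded integers. More generally, if the entries of each sequence differ by a factor of at most $R$, then a $\rho$-approximation can be found in time $2^{O(\mu)}$ times a polynomial, where $\mu=\log R/\max\{\log\rho,\sqrt{\log\rho}\}$. On arbitrary inputs of length $L$ we reach the ratio $2^{L/\log^2L}$ in polynomial time. Under the Satisfiability Hypothesis, $\mu$ cannot be replaced by $\mu^{1-\gamma}$, nor $\log^2L$ by $\log^{2+\gamma}L$, for any $0<\gamma<1$. The last statement is in fact equivalent to that hypothesis.

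*Keywords:* Three-dimensional assignment; Decomposable costs; Strong NP-completeness; Approximation threshold; Numerical matching

## 1. Introduction

The axial three-dimensional assignment problem is NP-hard [17], and it stays so under strong assumptions on the costs, such as triangle inequalities [9]. Burkard, Rudolf and Woeginger [5] studied costs of the form $a_ib_jc_k$. Here the input consists of three $n$-element sequences $A,B,C$ of rationals, and the task is to find an *assignment* $(\phi,\psi)$ attaining

$$\mathrm{OPT}=\min_{\phi,\psi}\ \sum_{i=1}^n a_ib_{\phi(i)}c_{\psi(i)} .$$

We take all entries to be positive, since a zero can be matched with the largest entries of the other two sequences.

The main theorem of [5] (Theorem 3.1 there) says that the decision problem is NP-complete and that approximation within $n^k$ is NP-hard for every fixed $k$. The numbers in its proof are exponentially large. This leaves open what happens for small numbers, and which ratio is the best achievable one. We know of no later work that answers these questions.

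Let $L$ be the binary length of the input. Let $R$ be its *spread*, the largest ratio of two entries of the same sequence. Logarithms are binary. For a rational approximation ratio $\rho>1$ put

$$\mu=\frac{\log R}{\max\{\log\rho,\sqrt{\log\rho}\}} .$$

For $\rho=1+\varepsilon\le2$ this is $\Theta(\log R/\sqrt\varepsilon)$. All algorithms are deterministic, and "poly" denotes a polynomial in $L$ and the length of $\rho$.

To state lower bounds, let $\sigma\in[0,1]$ be the infimum of all $s>0$ such that 3SAT formulas with $N$ clauses can be decided in time $2^{O(N^s)}$. The Satisfiability Hypothesis (SH) of Stearns and Hunt [23] amounts to $\sigma=1$; see [18]. We do not use the Exponential Time Hypothesis. Our results are as follows, where the negative statements involving $\sigma$ are void if $\sigma=0$.

1. The decision problem is strongly NP-complete, even for spread at most 3 (Theorem 3.2).
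2. A $\rho$-approximation can be computed in time $2^{O(\mu)}\mathrm{poly}$. For $0<s<\sigma$, time $2^{O(\mu^s)}\mathrm{poly}$ is impossible for every fixed $\rho$ (Theorems 2.5 and 5.1).
3. The ratio $2^{L/\log^tL}$ is achievable in polynomial time if $t\le2$ or $\sigma t<2$, and is not if $\sigma t>2$ (Theorems 2.5, 5.2 and 6.2).
4. For spread at most a constant $R_0>1$, a $(1+\varepsilon)$-approximation in time $2^{O(\varepsilon^{-t})}\mathrm{poly}$ exists if $t\ge1/2$ or $t>\sigma/2$, and does not if $0<t<\sigma/2$ (Theorems 2.5, 5.1 and 6.3).
5. Under SH, the $n^k$-inapproximability of [5] already holds for integers with $\log^{2+\gamma}n$ bits, for every $\gamma>0$. For integers with $\log^2n$ bits, every ratio $n^\gamma$ is achievable in polynomial time (Theorem 5.3).

The closest earlier work concerns additive problems. Haus [14] gave an approximation scheme for minimizing the largest sum of a triple. Applied to logarithms, it yields the ratio $nR^\gamma$ for our problem, for any fixed $\gamma>0$. Chen and Hall [8] proved gap hardness for numerical matching with polynomially bounded numbers, whereas we need almost linear numbers. Strong NP-hardness of a different multiplicative problem, Product Partition, is due to Ng et al. [19].

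For scheduling, a reduction with almost linear numbers was found by Chen, Jansen and Zhang [6]. Chen, Tao and Verschae [7] obtained the running time $2^{\tilde O(\sqrt{1/\varepsilon})}$ for $\ell_q$-norm load balancing, with an essentially matching conditional lower bound based on progression-free sets. Their result is the model for the square root in $\mu$. Our reduction follows [6, 7] in spirit, but has to work with exactly three numbers per group. Our dynamic program is that of Jansen and Rohwedder [16], which Jansen [15] also applies to columns of constant weight.

Section 2 contains the algorithms, and Section 3 proves strong NP-completeness. Section 4 constructs the reduction to numerical matching, from which Section 5 derives the lower bounds. Section 6 shows that the exponents in results 3 and 4 are exact whatever the value of $\sigma$.

## 2. Approximation algorithms

A *class* is a maximal set of equal entries of one sequence. We first solve instances with few classes, and then give two ways of reducing the number of classes.

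**Proposition 2.1** (Beck and Fiala [1]). *Suppose that every element of a finite set lies in at most three members of a family of subsets. Then the set can be split into two parts whose intersections with any member of the family differ in size by at most 5.*

The next lemma is an instance of the halving method of [16].

**Lemma 2.2.** *An instance with $m$ classes can be solved exactly in time $2^{O(m)}L^{O(1)}$. The same holds for the bottleneck objective $\max_i a_ib_{\phi(i)}c_{\psi(i)}$.*

**Proof.** For $g\in\mathbb Z_{\ge0}^m$, let $f(g)$ be the least cost of a multiset of triples that uses class $j$ exactly $g_j$ times. Put $f(g)=\infty$ if there is none. We need $f(h)$, where $h$ lists the sizes of the classes. Let

$$V_i=\{g\in\mathbb Z_{\ge0}^m:\ \|g-2^{-i}h\|_\infty\le5\},$$

so that $|V_i|\le11^m$.

By Proposition 2.1, a multiset with vector $g\in V_i$ splits into two multisets whose vectors are within $5/2$ of $g/2$. These vectors lie in $V_{i+1}$. Hence

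$$f(g)=\min\{f(g')+f(g''):\ g',g''\in V_{i+1},\ g'+g''=g\}\qquad(g\in V_i).$$

For $i=\lceil\log n\rceil$ we have $V_i\subseteq\{0,\dots,6\}^m$. On this box we compute $f$ from $f(0)=0$ by adding one triple at a time. The recursion then yields $f(h)$ and an optimal assignment. For the bottleneck objective, replace sums of costs by maxima. □

Rounding to powers of $1+\delta$ causes a relative error of order $\delta$. Averaging over suitable blocks gives about as many classes, with an error of order $\delta^2$.

**Lemma 2.3.** *Let $R>1$, and let $0<\delta\le1$ be rational. Each sequence can be cut into at most $1+4\log_{1+\delta}R$ blocks so that the instance obtained by replacing every entry by the mean of its block has the following properties.*

(i) *Its optimum is at most $(1+\delta^2)^3\,\mathrm{OPT}$.*

(ii) *Each of its assignments can be converted into an assignment of the original instance of no larger cost.*

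*The blocks and the conversion are computable in time polynomial in $L$, the length of $\delta$ and $\log_{1+\delta}R$.*

**Proof.** Scale the sequences so that all entries lie in $[1,R]$, and let $a_1\le\dots\le a_n$. Put

$$S_k=a_1+\dots+a_k,\qquad F_k=S_k+\frac n{R^2-1}.$$

Then $F_n/F_1\le R(R^2-1)+1\le R^3$. We place indices $k$ in the same block if they have the same pair

$$\bigl(\lfloor\log_{1+\delta}a_k\rfloor,\ \lfloor\log_{1+\delta}(F_k/F_1)\rfloor\bigr).$$

Both components are nonnegative and nondecreasing in $k$, and their sum is at most $4\log_{1+\delta}R$. So the blocks are intervals, and their number is as claimed. The sequences $B$ and $C$ are cut in the same way.

(i) Let $\bar a_k$ be the mean of the block of $k$, and let $E_k=\sum_{i\le k}(\bar a_i-a_i)$. If $j$ is the last index in the block of $k$, then $E_j=0$. Therefore

$$E_k=\sum_{k<i\le j}(a_i-\bar a_i)\le\delta\sum_{k<i\le j}a_i=\delta(F_j-F_k)\le\delta^2F_k .$$

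In an optimal assignment, let $w_k$ be the product of the two partners of $a_k$. By the rearrangement inequality [13] we may assume $R^2\ge w_1\ge\dots\ge w_n\ge1$. Summation by parts gives

$$\begin{aligned}
\sum_k(\bar a_k-a_k)w_k&=\sum_{k<n}E_k(w_k-w_{k+1})\le\delta^2\sum_{k<n}F_k(w_k-w_{k+1})\\
&=\delta^2\Bigl(\sum_ka_kw_k-S_nw_n+\frac{n(w_1-w_n)}{R^2-1}\Bigr)\le\delta^2\,\mathrm{OPT},
\end{aligned}$$

since $S_nw_n\ge n$. Thus averaging $A$ raises the optimum by a factor of at most $1+\delta^2$. The entries stay in $[1,R]$, so the argument can be repeated for $B$ and then for $C$.

(ii) Restore the true entries one block at a time. Within a block, order them oppositely to the current products of their partners. This is the cheapest order. Its cost is therefore at most the average over all orders, which is the cost with the mean in every position. □

For large ratios a coarse rounding suffices. Given an integer $p\ge1$, the *level* of an entry $a$ is $(\log a)/p$ rounded towards zero.

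**Lemma 2.4.** *Replace every entry of level $j$ by $2^{pj}$. Then every cost coefficient changes by a factor between $2^{-3p}$ and $2^{3p}$. The absolute values of all levels sum to at most $L/p$, and the new instance has $O(1+\min\{(\log R)/p,\sqrt{L/p}\})$ classes.*

**Proof.** Each entry changes by a factor between $2^{-p}$ and $2^p$, and $|\log a|$ is at most the binary length of $a$. This proves the first two claims. The levels in one sequence lie in an interval of length at most $2+(\log R)/p$. Moreover, the absolute values of $k$ distinct integers sum to at least $(k^2-1)/4$. These two facts bound the number of classes. □

**Theorem 2.5.**

(i) *For every rational $\rho>1$, a $\rho$-approximation can be computed in time $2^{O(\mu)}\mathrm{poly}$. In particular, for $0<\varepsilon\le1$ the ratio $1+\varepsilon$ takes time $R^{O(1/\sqrt\varepsilon)}\mathrm{poly}$.*

(ii) *The ratio $2^{L/\log^2L}$ is achievable in polynomial time.*

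**Proof.** (i) The case $R=1$ is trivial. If $\rho<64$, put $\varepsilon=\min\{1,\rho-1\}$ and use Lemma 2.3 with $\delta=1/\lceil\sqrt{7/\varepsilon}\,\rceil$. We lose a factor of at most $(1+\delta^2)^3\le1+7\delta^2\le\rho$. If $\rho\ge64$, use Lemma 2.4 with $p=\lfloor(\log\rho)/6\rfloor$. We lose a factor of at most $2^{6p}\le\rho$. In both cases $O(1+\mu)$ classes remain, and Lemma 2.2 applies.

(ii) Inputs of bounded length are solved by enumeration. Otherwise, Lemma 2.4 with $p=\lfloor L/(6\log^2L)\rfloor$ leaves $O(\log L)$ classes, and Lemma 2.2 applies again. □

## 3. Strong NP-completeness

As in [5], we turn sums into products by exponentiation. The following inequality lets us use a base close to 1.

**Lemma 3.1.** *Let $Z>1$, and let $s_1,\dots,s_n$ be integers with sum zero, $k$ of which are nonzero. Then*

$$\sum_{i=1}^nZ^{s_i}\ge n+k\,\frac{(Z-1)^2}{2Z}.$$

**Proof.** Let $P$ be the sum of the positive $s_i$. The negative ones sum to $-P$, so $2P\ge k$. By Bernoulli's inequality for the bases $Z$ and $1/Z$, the left side is at least $n+P(Z-1)+P(1/Z-1)=n+P(Z-1)^2/Z$. □

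**Theorem 3.2.** *Deciding whether $\mathrm{OPT}\le S$ is strongly NP-complete, even for integer sequences of spread at most 3.*

**Proof.** Membership in NP is clear. We reduce from Numerical Three-Dimensional Matching (N3DM), which is strongly NP-complete [12].

*Instance:* A target $H$ in unary, and positive integers $x_i,y_i,z_i\le H$ $(1\le i\le n)$ with total sum $nH$.

*Question:* Is there an assignment in which every triple has sum $H$?

Put $Z=1+1/H$, $K=29nH^2$ and $Q=nK^3Z^H$. Define

$$a_i=\lceil KZ^{x_i}\rceil,\quad b_i=\lceil KZ^{y_i}\rceil,\quad c_i=\lceil KZ^{z_i}\rceil,\quad S=\lfloor(1+7/K)Q\rfloor .$$

The entries lie in $[K,3K]$, and all numbers are polynomially bounded and computable in polynomial time.

If the N3DM instance is solvable, its solution costs at most $(1+1/K)^3Q\le(1+7/K)Q$. Since the cost is an integer, it is at most $S$.

Otherwise, apply Lemma 3.1 to the numbers $x_i+y_{\phi(i)}+z_{\psi(i)}-H$. Every assignment costs at least $(1+1/(4nH^2))Q>(1+7/K)Q\ge S$. □

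**Remark 1.** N3DM remains strongly NP-complete for three identical sequences [8]. The proof therefore gives Theorem 3.2 with the additional restriction $A=B=C$.

## 4. Numerical matching with almost linear numbers

For tight bounds we need N3DM instances whose numbers are almost linear in the size of a formula, and in which many triples fail if the formula is unsatisfiable. We use two known tools.

**Proposition 4.1** (Dinur [10], building on [4]). *There are constants $D$ and $\eta>0$ and a polynomial time algorithm that turns a 3SAT formula with $N$ clauses into a system of $M\le N\log^{O(1)}N$ constraints with the following properties. Each constraint demands that exactly one of three literals be true, and each variable occurs at most $D$ times. If the formula is satisfiable, so is the system. Otherwise, every truth assignment violates at least $\eta M$ constraints.*

For ordinary clauses, this is the PCP theorem of quasi-linear size combined with the linear-size reduction of occurrences in [20]. The stated form follows by the usual gadget for Schaefer's problem [22]. It replaces a clause $\lambda_1\vee\lambda_2\vee\lambda_3$ by the constraints $(\neg\lambda_1,u_1,u_2)$, $(u_2,\lambda_2,u_3)$ and $(u_3,u_4,\neg\lambda_3)$, with four new variables.

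Let $\Sigma=\{0,\dots,q-1\}$. The second tool is routing in a Beneš network [3].

**Lemma 4.2.** *For every permutation $\pi$ of $\Sigma^d$ one can compute, in time polynomial in $q^d$, permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_{2d}=\pi$ such that $\pi_{i-1}(\alpha)$ and $\pi_i(\alpha)$ differ in at most one position, for all $i$ and $\alpha$.*

**Proof.** We use induction on $d$, the case $d=0$ being trivial. Form a bipartite multigraph on two copies of $\Sigma^{d-1}$. For each $\alpha$, join the last $d-1$ digits of $\alpha$ to the last $d-1$ digits of $\pi(\alpha)$. This graph is $q$-regular, so it splits into $q$ perfect matchings, which we index by $\Sigma$.

The first step replaces the first digit of $\alpha$ by the index of its matching. Each matching is a permutation of $\Sigma^{d-1}$, and is routed in $2d-2$ steps by induction. The last step sets the first digit to that of $\pi(\alpha)$. □

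**Theorem 4.3.** *A 3SAT formula with $N$ clauses can be transformed in polynomial time into positive integers $n,W\le N^{1+o(1)}$ and $T\le N^{o(1)}$, and three $n$-element sequences $x_i,y_i,z_i$ of integers in $[-W,W]$ with total sum zero, such that:*

(i) *if the formula is satisfiable, then in some assignment every triple has sum zero;*

(ii) *if it is not, then in every assignment at least $n/T$ triples have nonzero sum.*

**Proof.** Apply Proposition 4.1, and put $d=\lceil\sqrt{\log 3M}\,\rceil$ and $q=2^d$. Then $3M\le q^d\le M2^{O(d)}$.

*Step 1: A graph problem.* We build a bipartite graph in which each vertex $v$ has a list of $\deg v$ integers and each edge $e$ has a target $\tau(e)$. In a *distribution*, every vertex gives the members of its list to its incident edges, one to each. An edge is *met* if the two numbers it receives add up to its target.

A variable $X$ with $r\ge1$ occurrences has three vertices. The vertices $X^+$ and $X^-$ have the list $(0,2,\dots,2r)$. The vertex $X^0$ has the list $(-r,r)$, and is joined to $X^+$ and $X^-$ by edges of target $r$.

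A constraint $\Gamma$ has a vertex $\Gamma^+$ with list $(-1,1,1)$ and a vertex $\Gamma^-$ with list $(1,-1,-1)$.

A *wire* is a path with $2d+1$ new inner vertices $w_0,\dots,w_{2d}$, each with list $(-1,1)$. A positive occurrence of $X$ in $\Gamma$ yields wires from $X^+$ to $\Gamma^+$ and from $X^-$ to $\Gamma^-$. A negative occurrence yields wires from $X^-$ to $\Gamma^+$ and from $X^+$ to $\Gamma^-$. At each of $X^+$ and $X^-$, the first edge of the $j$th wire has target $2j-1$, for $j=1,\dots,r$. All other wire edges have target 0.

One side $V$ of the graph consists of the vertices $X^0$ and the $w_i$ with even $i$. The remaining vertices form the other side $U$. There are $n=O(dM)$ edges, and all list members and targets have absolute value at most $2D$.

The sum of all list members equals the sum of all targets. Indeed, at $X^+$ and at $X^-$, both the list and the incident targets sum to $r(r+1)$. All other targets are zero, and the other lists together sum to zero.

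Assign to $X$ the two edges at $X^0$ and all edges of its wires. Suppose that these edges are met, and define $\xi=\pm1$ so that $X^0$ gives $r\xi$ to the edge $X^0X^+$. We read $\xi=1$ as "true". Then $X^\pm$ gives $r\mp r\xi\in\{0,2r\}$ to the edge $X^0X^\pm$. To its $j$th wire it can give only $2j-2$ or $2j$. If 0 has been spent, the wires $1,2,\dots$ must in turn receive $2,4,\dots$. If $2r$ has been spent, the wires $r,r-1,\dots$ must in turn receive $2r-2,2r-4,\dots$. Hence $X^\pm$ gives $2j-1\pm\xi$ to its $j$th wire.

It follows that on every edge of this wire, the end farther from $X^\pm$ gives $\mp\xi$. So if the literal has value $\lambda=\pm1$, then $\Gamma^+$ must give $-\lambda$ and $\Gamma^-$ must give $\lambda$. The three demands at $\Gamma^+$, and likewise at $\Gamma^-$, agree with the list precisely when exactly one literal of $\Gamma$ is true.

We draw two conclusions. First, a satisfying truth assignment defines, by these formulas, a distribution that meets every edge. Second, a distribution with at most $k$ unmet edges defines truth values for all but at most $k$ variables, and every constraint involving only variables with defined values is satisfied. Thus some truth assignment violates at most $Dk$ constraints.

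*Step 2: Addresses and colours.* Give the variables distinct addresses in $\Sigma^d$, and likewise the constraints. Their vertices inherit these addresses.

The wires form a bipartite multigraph of bounded degree between variables and constraints. Split it into $O(1)$ matchings, extend each matching to a permutation of $\Sigma^d$, and apply Lemma 4.2. If a wire starts at address $\alpha$, its vertex $w_i$ gets the address $\pi_i(\alpha)$ from the routing of its matching. Now every vertex $v$ has an address $\alpha(v)$. Adjacent vertices have addresses differing in at most one position, and each address carries $O(d)$ vertices.

Number the vertices at each address. Call a position $j$ *active* for $v$ if $\alpha(v)$ differs there from the address of some neighbour. Only inner vertices of wires have active positions, and they have at most two. The *colour* of $v$ consists of its number and the pairs $(j,\alpha(v)_j)$ for its active positions $j$. There are $\kappa=O(d\,(dq)^2)$ colours, which we write as integers $0\le\chi(v)<\kappa$. A vertex is determined by its address and its colour.

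*Step 3: Labels with unique sums.* We use squared Euclidean norms, as in Behrend's construction [2]. Let $\ell(v)$ be the integer with the digits

$$\bigl(\alpha(v),\|\alpha(v)\|^2,\chi(v),0\bigr)\ \text{ for }v\in U,\qquad\bigl(\alpha(v),\|\alpha(v)\|^2,0,\chi(v)\bigr)\ \text{ for }v\in V,$$

in the mixed radix system with radices $2q$ ($d$ times), $2dq^2$, $\kappa$ and $\kappa$. All labels are smaller than $(2q)^d\cdot2dq^2\kappa^2=M2^{O(d)}$.

We claim that for every edge $uv$ with $u\in U$, and for all $u'\in U$ and $v'\in V$,

$$\ell(u')+\ell(v')=\ell(u)+\ell(v)\quad\Longrightarrow\quad u'=u\text{ and }v'=v.\tag{1}$$

No carries occur in these sums. Hence $\chi(u')=\chi(u)$ and $\chi(v')=\chi(v)$, and the two pairs have the same sum of addresses and the same sum of squared norms. The parallelogram law gives

$$\|\alpha(u')-\alpha(v')\|=\|\alpha(u)-\alpha(v)\| .$$

If $\alpha(u)=\alpha(v)$, both differences vanish. Otherwise $\alpha(u)$ and $\alpha(v)$ differ in a single position $j$, which is active for both vertices. Equality of colours shows that the two differences agree in position $j$. Equality of norms then forces them to vanish elsewhere.

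In either case the two pairs of addresses have equal sums and equal differences. So $\alpha(u')=\alpha(u)$ and $\alpha(v')=\alpha(v)$, and (1) follows.

*Step 4: The sequences.* For each $u\in U$ and each member $g$ of its list, the first sequence gets an entry $7D\ell(u)+g$. The second sequence is formed in the same way from $V$. For each edge $e=uv$, the third sequence gets the entry

$$-7D\bigl(\ell(u)+\ell(v)\bigr)-\tau(e).$$

Each sequence has $n$ entries. The total sum is zero, because the labels cancel and the lists have the same sum as the targets. The entries are bounded in absolute value by some $W=M2^{O(d)}\le N^{1+o(1)}$.

A distribution meeting all edges gives $n$ triples of sum zero. This proves (i).

For (ii), consider a triple of sum zero that contains the entry of $e=uv$ and entries coming from list members $g,g'$. Since $|g+g'-\tau(e)|\le6D$, the labels must cancel and $g+g'=\tau(e)$. By (1), the two members belong to the lists of $u$ and $v$.

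Thus an assignment with $k$ triples of nonzero sum yields a partial distribution meeting $n-k$ edges, which we complete arbitrarily. If the formula is unsatisfiable, Step 1 gives $k\ge\eta M/D$. So we may take $T=\lceil Dn/(\eta M)\rceil=O(d)$. □

## 5. Lower bounds

Given a formula and a rational $Z=1+\zeta>1$, let $I(Z)$ be the instance

$$a_i=Z^{W+x_i},\qquad b_i=Z^{W+y_i},\qquad c_i=Z^{W+z_i}$$

obtained from Theorem 4.3. Its entries lie in $[1,Z^{2W}]$. Put $Q=nZ^{3W}$. Lemma 3.1 gives

$$\begin{aligned}
\mathrm{OPT}&=Q&&\text{if the formula is satisfiable},\\
\mathrm{OPT}&\ge\Bigl(1+\frac{\min\{\zeta,\zeta^2\}}{4T}\Bigr)Q&&\text{otherwise}.
\end{aligned}\tag{2}$$

We call the factor in parentheses the *gap*. An approximation whose ratio is smaller than the gap decides the formula. Throughout, we may assume that $N$ is large.

**Theorem 5.1.** *Let $0<s<\sigma$.*

(i) *For no fixed $\rho>1$ can a $\rho$-approximation be computed in time $2^{O(\mu^s)}\mathrm{poly}$.*

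(ii) *For no fixed $R_0>1$ is there a scheme that computes $(1+\varepsilon)$-approximations for instances of spread at most $R_0$ in time $2^{O(\varepsilon^{-s/2})}\mathrm{poly}$.*

**Proof.** For every $\rho>1$ we choose $\zeta$ so that the gap exceeds $\rho$ and $\mu=O(WT)$, with an absolute constant.

If $\rho=1+\varepsilon\le2$, take $\zeta=8T/\lceil1/\sqrt\varepsilon\,\rceil$. Then $4T\sqrt\varepsilon<\zeta\le8T\sqrt\varepsilon$. So the gap exceeds $1+\varepsilon$, and

$$\ln R\le2W\zeta\le16WT\sqrt\varepsilon.\tag{3}$$

If $\rho>2$, take $\zeta=4T\lceil\rho\rceil$. The gap exceeds $\rho$, and $\log R\le2W\log(9T\rho)$. In both cases $\mu=O(WT)\le N^{1+o(1)}$, and $I(Z)$ is computable in time polynomial in $N$ and the length of $\rho$.

An algorithm as in (i) would therefore decide 3SAT in time $2^{N^{s+o(1)}}$, contrary to $s<\sigma$.

For (ii), take $\varepsilon=(cWT)^{-2}$ with a fixed integer $c\ge16/\ln R_0$. By (3) the spread is at most $R_0$. Since $\varepsilon^{-s/2}\le N^{s+o(1)}$, we get the same contradiction. □

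**Theorem 5.2.** *If $\sigma t>2$, then no polynomial time algorithm has ratio $2^{L/\log^tL}$, even if all entries are powers of 2.*

**Proof.** Choose a rational $s$ with $2/t<s<\sigma$. Put $p=2^{\lceil N^s\rceil}$ and $Z=2^p$. The length of $I(Z)$ satisfies $p\le L=O(nWp)$. Hence

$$\frac L{\log^tL}\le N^{2-st+o(1)}\,p=o(p).$$

The gap is at least $2^p/(8T)=2^{p-o(p)}$, which exceeds the ratio. So the algorithm would decide 3SAT in time $L^{O(1)}=2^{O(N^s)}$, a contradiction. □

Next we determine how large the numbers must be for the inapproximability theorem of [5] to hold.

**Theorem 5.3.** *Consider instances whose entries are integers with at most $\log^\beta n$ bits.*

(i) *If $\beta\le1$, there is a polynomial time approximation scheme. If $\sigma\beta>1$, no constant ratio is achievable in polynomial time.*

(ii) *If $\beta\le2$, the ratio $n^\gamma$ is achievable in polynomial time for every fixed $\gamma>0$. If $\sigma(\beta-1)>1$, no ratio $n^k$ with fixed $k$ is achievable in polynomial time.*

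*Under SH, the two thresholds are thus exactly $\beta=1$ and $\beta=2$.*

**Proof.** In the positive statements $\mu=O(\log n)$, so Theorem 2.5 applies.

For the negative statements, choose a rational $s<\sigma$ with $s\beta>1$ in case (i) and $s(\beta-1)>1$ in case (ii). Let $n'=2^{\lceil N^s\rceil}$, which exceeds the number $n$ of Theorem 4.3. Let $\rho$ be the ratio in question for size $n'$, rounded up to an integer. Put $Z=1+8T\rho$, so that the gap of $I(Z)$ exceeds $2\rho$.

We pad $I(Z)$ to size $n'$. Let $P=Z^{2W}$ and $G=n'P^2$. Multiply $A$ by $G$ and then append $n'-n$ ones. Append $n'-n$ entries $P$ to each of $B$ and $C$. The new optimum satisfies

$$G\cdot\mathrm{OPT}\le\mathrm{OPT}'\le G\cdot\mathrm{OPT}+n'P^2\le2G\cdot\mathrm{OPT}.$$

For the upper bound, match the new entries among themselves. For the lower bound, keep only the triples containing old entries of $A$. In these, replace each new entry of $B$ or $C$ by an unused old one, which is at most $P$.

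By (2), a $\rho$-approximation of the padded instance decides the formula. The entries are at most $n'P^3$. They have at most $N^{1+o(1)}$ bits in case (i) and $N^{1+s+o(1)}$ bits in case (ii). In both cases this is less than $N^{s\beta}\le\log^\beta n'$. A polynomial time algorithm would thus decide 3SAT in time $2^{O(N^s)}$, a contradiction. □

The bottleneck version was also shown to be hard in [5]. Under SH, the square root in $\mu$ is not available for it.

**Theorem 5.4.** *Let $\mu'=\log R/\log\rho$. The bottleneck problem has a $\rho$-approximation in time $2^{O(\mu')}\mathrm{poly}$. For $0<s<\sigma$, it has none in time $2^{O((\mu')^s)}\mathrm{poly}$. This remains so if $\rho>1$ is fixed, or if $\rho$ varies and the spread is at most a fixed $R_0>1$.*

**Proof.** For $\rho\ge64$, round as in Theorem 2.5. Otherwise scale the entries into $[1,R]$ and round them up to powers of $1+\min\{1,\rho-1\}/7$. In both cases $O(1+\mu')$ classes remain, and Lemma 2.2 applies.

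For the lower bound use $I(Z)$ with $Z=\rho^2$, so that $\mu'\le4W$. If the formula is satisfiable, the bottleneck optimum is $Z^{3W}$. Otherwise it is at least $Z^{3W+1}$, since in every assignment some triple of $x,y,z$ has positive sum. The algorithm would therefore decide 3SAT in time $2^{N^{s+o(1)}}$. For bounded spread take $\rho=1+1/(cW)$ with an integer $c\ge4/\ln R_0$. □

## 6. Exactness of the exponents

Under SH, Theorems 5.1 and 5.2 match Theorem 2.5. We now show that Theorems 5.1(ii) and 5.2 give the right exponents for every value of $\sigma$.

We use the support bound of Eisenbrand and Shmonin [11]. It concerns a system of $m$ linear equations with integer coefficients of absolute value at most $\Delta$. If the system has a nonnegative integer solution, then it has one with at most $2m\log(4m\Delta)$ nonzero variables.

**Lemma 6.1.** *Fix $s>\sigma$. Suppose that three integer sequences have at most $m$ classes, and that $n$ and the absolute values of the entries are at most $m^{O(1)}$. Then an assignment minimizing the sum of the products, and an assignment minimizing the largest sum of a triple, can be found in time $2^{O(m^s)}$.*

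**Proof.** Both tasks reduce to $m^{O(1)}$ searches for an assignment of a prescribed total cost. In the first task, the cost of a triple is its product. In the second, it is 1 if the sum of the triple exceeds a given bound and 0 otherwise.

Introduce a variable for each triple of classes. Each search becomes a system of at most $m+1$ equations with coefficients bounded by $m^{O(1)}$. By [11], it suffices to look for a list of $O(m\log m)$ triples of classes with multiplicities.

Such a list has $O(m\log^2m)$ bits. A multitape Turing machine can check it in time $m\log^{O(1)}m$, by adding up the costs and by sorting the list on each of the three coordinates. A computation of length $\theta$ is simulated by an efficiently constructible circuit of size $O(\theta\log\theta)$ [21]. So the search is expressed by a 3SAT formula with $m\log^{O(1)}m$ clauses.

We solve this formula with an algorithm whose exponent lies strictly between $\sigma$ and $s$, and recover the list by fixing one variable at a time. □

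**Theorem 6.2.** *If $t>0$ and $\sigma t<2$, then the ratio $2^{L/\log^tL}$ is achievable in polynomial time. Consequently, this ratio is achievable for some $t>2$ if and only if SH is false.*

**Proof.** Let $p=\lfloor L/(7\log^tL)\rfloor$. We may assume that $L$ is so large that $2^p\ge L\ge n$. Consider the levels of Lemma 2.4, and take an assignment whose largest level sum $h$ is as small as possible. It costs at most $n2^{p(h+3)}$, whereas $\mathrm{OPT}\ge2^{p(h-3)}$. Its ratio is thus at most $2^{7p}$, as required.

It remains to find such an assignment. The absolute values of the levels sum to at most $\Lambda=\lceil L/p\rceil=O(\log^tL)$. If $n>\Lambda+1$, every assignment has at least $n-\Lambda$ triples with three zero levels. We may set $n-\Lambda-1$ such triples aside without changing $h$.

At most $\Lambda+1$ levels per sequence remain, and they form $O(\sqrt\Lambda)$ classes. Choose $s>\sigma$ with $st<2$, and apply Lemma 6.1 with $m=\Theta(\sqrt\Lambda)$. This takes time $2^{O((\log L)^{st/2})}$, which is polynomial.

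The last assertion follows from this and Theorem 5.2. □

**Theorem 6.3.** *Fix $R_0>1$ and $t>\sigma/2$. For instances of spread at most $R_0$ and $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation can be computed in time $2^{O(\varepsilon^{-t})}\mathrm{poly}$.*

**Proof.** It suffices to reach the ratio $1+O(\delta^2)$ in time $2^{O(\delta^{-2t})}\mathrm{poly}$, where $1/\delta\ge2$ is an integer. Scale the entries into $[1,R_0]$ and apply Lemma 2.3. Then multiply all entries by $\delta^{-2}$ and round up. These steps lose a factor $1+O(\delta^2)$. The entries are now integers between $\delta^{-2}$ and $\lceil R_0\rceil\delta^{-2}$, and they form at most $m$ classes for some $m=\Theta(1/\delta)$.

If $n\le m^3$, apply Lemma 6.1 with $s=2t$.

Otherwise solve the linear relaxation with one variable per triple of classes and one equation per class. A basic optimal solution has at most $m$ nonzero variables. Rounding it down leaves at most $m$ entries of each sequence, which we match arbitrarily. These triples cost at most $\lceil R_0\rceil^3m/n=O(\delta^2)$ times the optimum. □

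## 7. Conclusion

The minimization problem with decomposable costs is strongly NP-hard, but its inapproximability depends on the size of the numbers. Under SH, the best polynomial time ratio is $2^{L/\log^{2+o(1)}L}$, and the exponent $\mu$ in the running time cannot be lowered to a smaller power of $\mu$. Without any hypothesis, the critical exponent of $\log L$ is $2/\sigma$ (infinite if $\sigma=0$), and for bounded spread the critical exponent of $1/\varepsilon$ is $\sigma/2$.

Our bounds do not resolve factors $\mu^{o(1)}$ in the exponent. In particular, it remains open whether polynomially bounded instances admit an approximation scheme with running time $f(\varepsilon)L^{O(1)}$.
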